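# A Short Proof of Exponential Convergence of the Semismooth Newton Flow for Optimal Control Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study concerns the semismooth Newton flow that Lin and Ohtsuka introduced for optimal control problems with equilibrium constraints (OCPECs). We give a short proof of their main theorem, the local exponential convergence of the flow to a moving Karush–Kuhn–Tucker (KKT) point. First, we derive the chain rule for semismooth maps from the fact that a subset of Euclidean space has at most countably many isolated points. Second, we apply this rule along a trajectory and along a line segment, and conclude by one compactness argument. The proof invokes no Lyapunov theorem, nonsmooth mean value theorem, or inverse function theorem. It gives the optimal rate and does not need strict complementarity. Two examples show that the conditions left tacit in the original statement cannot be omitted.

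## I. Introduction

### A. Background, motivation and related works

Optimal control of a differential variational inequality [2] leads, after discretization and relaxation, to nonlinear programs (NLPs) depending on a parameter $s>0$. Lin and Ohtsuka [1] construct such programs from gap functions and follow their KKT points by a Newton flow while $s$ decreases. Their main result, [1, Theorem 2], says that a small initial tracking error decays exponentially.

For smooth equations, this behavior is classical [3]–[5]: the residual obeys a linear differential equation, and the residual controls the error. The KKT system in [1] is only semismooth, which raises two questions:

- Why does the residual obey the linear equation when the flow may use any element of the generalized Jacobian?
- Why does one constant control the error at all times, although the target moves?

The first question asks for a chain rule, which [1] uses without proof. Ruszczyński [8] proved such a rule along generalized differentiable curves. Davis and Drusvyatskiy [9] treated semialgebraic maps by stratification. Bolte, Le, and Pauwels [10, Section 6] covered all absolutely continuous curves by a measure-theoretic argument; see also [11]. Among nonsmooth Newton flows, the closest earlier result is that of Dhingra, Khong, and Jovanović [6, Theorems 4 and 7]. They consider a fixed strongly convex problem and obtain the residual decay by interchanging limits. A flow based on graphical derivatives is analyzed in [7].

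For the second question, [1] argues in two stages. A Lyapunov theorem first gives asymptotic convergence. A mean value theorem then writes the residual as a matrix times the error, and the first stage is used to show that this matrix is eventually nonsingular. The final estimate, however, needs a bound on its inverse at all times. A complete proof can be assembled from the chain rule of [10], the regularity theory for KKT systems [12], [13], and Clarke's inverse function theorem [14]. We aim for a direct proof that quotes none of these.

### B. Contribution and outline

We answer the two questions as follows.

- We prove the chain rule in a few lines from the definition of semismoothness, without measurable selections or stratification. The rule itself is known, but we have not seen this proof elsewhere.
- We replace the two-stage analysis by a single contradiction argument. If the estimate fails, the normalized errors accumulate at a null vector of a KKT matrix, and one inner product excludes such a vector. No matrix is inverted, and asymptotic convergence is not proved separately.

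Section II sets up the KKT system, and Section III proves the chain rule. Section IV states the convergence theorem, whose proof occupies Appendices A and B. Section V examines the hypotheses, and Section VI concludes.

## II. Preliminaries and problem formulation

### A. Notation and nonsmooth analysis

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,r)$ for an open ball. Gradients are row vectors.

For a locally Lipschitz map $G$, the *generalized Jacobian* $\partial G(x)$ is the convex hull of all limits of $\nabla G(x_j)$, where $x_j\to x$ through points of differentiability. It is nonempty, compact, and convex. It is also *upper semicontinuous*: for each $\varepsilon>0$, the set $\partial G(y)$ lies within distance $\varepsilon$ of $\partial G(x)$ when $y$ is close to $x$ [15, Proposition 7.1.4].

A locally Lipschitz, directionally differentiable map $G$ is *semismooth* if, at every $x$,

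$$
\sup_{K\in\partial G(y)}\|G(y)-G(x)-K(y-x)\|=o(\|y-x\|)\qquad(y\to x). \tag{1}
$$

Semismoothness can be checked componentwise and is preserved by sums, products, and compositions [15, Section 7.4]. A differentiable function is $SC^1$ if its derivative is semismooth.

### B. Parameterized NLP and its KKT system

The theorem of [1] is formulated for the following program, which includes both relaxations of the OCPEC considered there:

$$
\mathcal P(s):\qquad \min_z\ J(z)\quad\text{s.t.}\quad h(z)=0,\quad c(z,s)\ge0 .
$$

**Assumption 1.** The functions $J$, $h$, and $c(\cdot,0)$ are $SC^1$, and $c(z,s)=c(z,0)+sd$ for a constant vector $d$. □

The dependence on $s$ is the same as in [1], where $J$ and $h$ are required to be smoother.

Let $\mathcal L=J+\gamma_h^Th-\gamma_c^Tc$ and $Y=(z,v,\gamma_h,\gamma_c)$, where $v$ is a slack variable. Let $\Psi$ apply the Fischer–Burmeister function $\psi(\alpha,\beta)=\sqrt{\alpha^2+\beta^2}-\alpha-\beta$ componentwise. This semismooth function vanishes exactly when $\alpha,\beta\ge0$ and $\alpha\beta=0$. Hence the KKT points of $\mathcal P(s)$ are the zeros of

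$$
T(Y,s)=\begin{bmatrix}\nabla_z\mathcal L^T\\ h(z)\\ c(z,s)-v\\ \Psi(v,\gamma_c)\end{bmatrix}=G(Y)+sS, \tag{2}
$$

where $G=T(\cdot,0)$ is semismooth and $S=(0,0,d,0)$.

Let $\partial^2\mathcal L$ be the generalized Jacobian of $z\mapsto\nabla_z\mathcal L^T$ with the multipliers fixed. Each $K\in\partial G(Y)$ has the usual block form¹

$$
K=\begin{bmatrix}H&0&\nabla h^T&-\nabla c^T\\ \nabla h&0&0&0\\ \nabla c&-I&0&0\\ 0&\operatorname{diag}(a_i)&0&\operatorname{diag}(b_i)\end{bmatrix}, \tag{3}
$$

with $H\in\partial^2\mathcal L$ and $(a_i,b_i)\in\partial\psi(v_i,\gamma_{c,i})$. Away from the origin, $\nabla\psi(\alpha,\beta)=(\alpha,\beta)/\|(\alpha,\beta)\|-(1,1)$. Thus $(a_i,b_i)$ always lies in the closed unit disk centered at $(-1,-1)$, and at a KKT point

$$
a_i,b_i\le0,\qquad (a_i,b_i)\ne(0,0),\qquad
(a_i,b_i)=\begin{cases}(-1,0)&\text{if }\gamma_{c,i}>0,\\ (0,-1)&\text{if }v_i>0.\end{cases} \tag{4}
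$$

¹ The generalized Jacobian is unchanged if the points $x_j$ in its definition must avoid a given null set [16]. Avoid the points where $\nabla J$, $\nabla h$, $\nabla c$, or $\Psi$ is not differentiable. At the remaining points $Y_j\to Y$, ordinary differentiation gives (3), and replacing the multipliers in the Hessian by those of $Y$ changes it by $O(\|Y_j-Y\|)$. Now take limits and convex combinations.

## III. Proposed approach to the chain rule

Condition (1) evaluates the Jacobian at the moving point, whereas a chain rule needs it at the base point. The two can be matched along a sequence at all but countably many times.

**Lemma 1.** Let $G$ be semismooth, let $y$ be a locally absolutely continuous curve, and choose $K(t)\in\partial G(y(t))$ arbitrarily. Then $G\circ y$ is locally absolutely continuous, and

$$
\frac{d}{dt}G(y(t))=K(t)\dot y(t)\qquad\text{for almost every }t. \qquad\square
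$$

*Proof.* The first claim holds because $G$ is locally Lipschitz. The graph $\{(t,K(t))\}$ has at most countably many isolated points, since each is the only point of the graph in some ball with rational center and radius. Hence, for almost every $t$, both $y$ and $G\circ y$ are differentiable at $t$, and there are $t_j\to t$ with $t_j\ne t$ and $K(t_j)\to K(t)$. Since $\|y(t_j)-y(t)\|=O(|t_j-t|)$, condition (1) gives

$$
G(y(t_j))-G(y(t))=K(t_j)\big(y(t_j)-y(t)\big)+o(|t_j-t|).
$$

Divide by $t_j-t$ and let $j\to\infty$. ∎

The observation about graphs is classical and goes back to W. H. Young's work on limit values of arbitrary functions.

## IV. Exponential convergence of the semismooth Newton flow

### A. Problem setting and assumptions

Given $\epsilon_s,\epsilon_T>0$, the flow of [1] is

$$
\dot s=-\epsilon_s(s-s_e),\qquad s(0)=s_0, \tag{5}
$$

$$
K(\tau)\dot Y=-\epsilon_TT(Y,s)-S\dot s,\qquad K(\tau)\in\partial G(Y(\tau)). \tag{6}
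$$

A *trajectory* is a locally absolutely continuous curve on an interval $[0,\tau_{\max})$, $\tau_{\max}\le\infty$, that satisfies (6) almost everywhere for some choice of $K(\tau)$. In [1], equation (6) is written with $K^{-1}$ on the right. Every solution of that form is a trajectory.

**Definition 1.** A KKT point is *regular* if both of the following hold:

- The gradients $\nabla h_i$, together with the gradients $\nabla c_i$ for which $v_i=0$, are linearly independent (LICQ).
- $p^THp>0$ for all $H\in\partial^2\mathcal L$ and all $p\ne0$ such that $\nabla h\,p=0$ and $\nabla c_i\,p=0$ whenever $\gamma_{c,i}>0$. □

Assumptions 4 and 5 of [1] ask for more: strict complementarity, positivity on the whole null space of $\nabla h$, and a product structure of $\partial^2\mathcal L$.

**Assumption 2.** The reference curve $Y^*:[0,\infty)\to\mathbb R^{n_Y}$ is continuous and bounded, and $T(Y^*(\tau),s(\tau))=0$. Every point of the closure $\Gamma$ of its range is regular. □

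By continuity, every point of $\Gamma$ is a KKT point for some $s$ between $s_0$ and $s_e$.

**Remark 1.** Assumption 2 makes the setting of [1] explicit. That paper applies its regularity assumptions to the tracked KKT point at each $s>0$ [1, Lemma 1], and it takes its bound on the inverse matrices to be independent of $\tau$. If the KKT points with $s>0$ are regular, Assumption 2 holds for every bounded continuous reference curve with $s_0,s_e>0$. If they are also unique, as the wording of [1, Lemma 1] suggests, continuity and boundedness are automatic (Appendix C). Section V shows that the theorem is false if either $s_e>0$ or boundedness is simply dropped. □

### B. Convergence analysis

Regularity enters only through the next lemma.

**Lemma 2.** Let Assumption 1 hold, and let $\bar Y$ be a regular KKT point.

(a) Every $K\in\partial G(\bar Y)$ is nonsingular.

(b) There are no sequences $P_j\ne Q_j$, both tending to $\bar Y$, with $\|G(P_j)-G(Q_j)\|/\|P_j-Q_j\|\to0$. □

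*Proof.* Given in Appendix A. ∎

Part (a) is the standard sign argument for Fischer–Burmeister systems [12], [13], and part (b) is the injectivity step of [14]. We prove both in full.

The main result is [1, Theorem 2], with the explicit rate $k_2=\epsilon_T$.

**Theorem 1.** Under Assumptions 1 and 2, there are $\delta,k_1>0$ such that every trajectory with $\|Y(0)-Y^*(0)\|<\delta$ satisfies

$$
\|Y(\tau)-Y^*(\tau)\|\le k_1\|Y(0)-Y^*(0)\|\,e^{-\epsilon_T\tau} \tag{7}
$$

throughout its interval of definition. □

*Proof.* Given in Appendix B. ∎

Table I compares the two proofs.

**Table I. Steps in the convergence proof**

| Step | Proof in [1] | Present proof |
|---|---|---|
| Residual decay | Chain rule assumed | Lemma 1 on a trajectory |
| Asymptotic convergence | Lyapunov theorem | Not needed |
| Comparing residual and error | Nonsmooth mean value theorem | Lemma 1 on a segment |
| Nonsingularity at a KKT point | Block elimination to a saddle-point system | One inner product |
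| Nonsingularity at nearby points | Perturbation lemma | Not needed |
| Constant valid for all $\tau$ | Bound on inverse mean value matrices | Compactness of $\Gamma$ |

The block elimination in [1] inverts $\operatorname{diag}(b_i)$, which by (4) is singular whenever some $\gamma_{c,i}>0$. The inner product also avoids this difficulty.

Like [1, Theorem 2], Theorem 1 takes the trajectory as given. The following supplement, which its proof does not use, shows that trajectories exist for all time and that the rate is optimal.

**Proposition 1.** Under Assumptions 1 and 2, the number $\delta$ can be reduced so that each $Y_0\in\mathbb B(Y^*(0),\delta)$ generates exactly one trajectory on $[0,\infty)$. Along it, all elements of $\partial G$ are nonsingular, and (6) holds almost everywhere for every choice of $K(\tau)$. The reverse of (7) holds with another positive constant in place of $k_1$. □

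*Proof.* Given in Appendix C. ∎

**Remark 2.** The matrix displayed in [1, (20)] contains small regularization terms, including $\nu_HI$ added to $H$. The convergence proof in [1] omits them, and so do we. This is necessary. For $Y(0)=Y^*(0)$, estimate (7) forces $Y=Y^*$, and Lemma 1 then gives $K\dot Y+S\dot s=0$. Subtracting this from the regularized flow yields $\nu_H\dot z^*=0$ almost everywhere. Thus the estimate fails for $\nu_H>0$ whenever $z^*$ moves. □

## V. Examples

Both examples have smooth data and satisfy Assumptions 2–5 of [1], with the regularity conditions holding at every KKT point for $s>0$. At $s=0$, the only feasible point is the origin, where $c=0$ and $\nabla c=0$. The Mangasarian–Fromovitz condition therefore fails there, as [1] assumes.

**Example 1 (the endpoint $s_e=0$).** Minimize $z^2/2$ subject to $s-z^2\ge0$, with $s_0=1$, $s_e=0$, and $\epsilon_s>2\epsilon_T$. For $s>0$, the only KKT point is $(z,v,\gamma_c)=(0,s,0)$, so $Y^*$ is bounded. For $0<\rho<1/2$, put $u=\rho e^{-\epsilon_T\tau}$ and

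$$
Y(\tau)=\Big(0,\ s-u,\ \frac{u^2}{2s}-u\Big),\qquad s=e^{-\epsilon_s\tau}.
$$

Then $\sqrt{v^2+\gamma_c^2}=s+\gamma_c>0$ and $T(Y,s)=(0,u,u)$. Differentiating gives (6). The Jacobian is nonsingular because $\nabla c=0$, $H=1+2\gamma_c>0$, and $b=-s/(s+\gamma_c)\ne0$. The initial error tends to zero with $\rho$, yet $\gamma_c(\tau)\to\infty$ for every $\rho$. □

**Example 2 (an unbounded reference curve).** Minimize $z_1$ subject to $z_2^2-z_2=0$ and $s-z_1^2-z_2^2\ge0$, with $s_0=2$, $s_e=1$, and $\epsilon_s>\epsilon_T$. Each $s>0$ has a KKT point with $z=(-\sqrt s,0)$. At any KKT point, $1+2\gamma_cz_1=0$, so $\gamma_c>0$ and $z_1<0$. This gives strict complementarity, LICQ, and the reduced Hessian $2\gamma_c>0$. For $\theta>0$, the point

$$
Z(\theta)=\big((-\theta,1),\ 0,\ -1/\theta,\ 1/(2\theta)\big)
$$

satisfies $T(Z(\theta),s)=(0,0,s-1-\theta^2,0)$. It is a regular KKT point of $\mathcal P(1+\theta^2)$, so the Jacobian there is nonsingular. Take

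$$
Y^*(\tau)=Z\big(e^{-\epsilon_s\tau/2}\big),\qquad Y(\tau)=Z\Big(\sqrt{e^{-\epsilon_s\tau}+\rho e^{-\epsilon_T\tau}}\Big),\qquad\rho>0.
$$

Their residuals are $0$ and $(0,0,-\rho e^{-\epsilon_T\tau},0)$, so both curves satisfy (6). The initial error tends to zero with $\rho$, yet $\gamma_c^*(\tau)-\gamma_c(\tau)\to\infty$ for every $\rho$. □

## VI. Conclusion

This study derived the exponential convergence theorem of [1] from an elementary chain rule, one inner product, and compactness of the reference path. The argument needs weaker regularity conditions than the original and gives the exact rate $\epsilon_T$. A natural next question is which relations between $\epsilon_s$ and $\epsilon_T$ allow tracking down to $s_e=0$ for the gap-constraint reformulations.

## Appendix

### A. Proof of Lemma 2

(a) Let $Kq=0$ with $q=(p,w,\mu,\nu)$. By (3),

$$
Hp+\nabla h^T\mu-\nabla c^T\nu=0,\qquad \nabla h\,p=0,\qquad \nabla c\,p=w,\qquad a_iw_i+b_i\nu_i=0 .
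$$

By (4), the last equation gives $w_i\nu_i\le0$ for all $i$. It also gives $w_i=0$ if $\gamma_{c,i}>0$, and $\nu_i=0$ if $v_i>0$. Multiplying the first equation by $p^T$, we obtain

$$
p^THp=w^T\nu\le0 .
$$

The second condition of Definition 1 forces $p=0$, and hence $w=0$. The first equation and LICQ then give $\mu=0$ and $\nu=0$.

(b) Suppose that such sequences exist. Passing to a subsequence, let $q_j=(P_j-Q_j)/\|P_j-Q_j\|$ converge to a unit vector $q$. Choose $K_j(t)\in\partial G(Q_j+t(P_j-Q_j))$. Lemma 1 on this segment gives

$$
\frac{G(P_j)-G(Q_j)}{\|P_j-Q_j\|}=\int_0^1K_j(t)q_j\,dt .
$$

By upper semicontinuity, the distance from the integrand to the compact convex set $C=\{Kq:K\in\partial G(\bar Y)\}$ tends to zero uniformly in $t$. By convexity, the same holds for the integral. The left side tends to zero, so $0\in C$, contrary to (a). ∎

### B. Proof of Theorem 1

Along any trajectory, Lemma 1 and (6) give $\frac{d}{d\tau}T=K\dot Y+S\dot s=-\epsilon_TT$ almost everywhere. By (2), $T(Y(\tau),s(\tau))=G(Y(\tau))-G(Y^*(\tau))$. Therefore

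$$
G(Y(\tau))-G(Y^*(\tau))=e^{-\epsilon_T\tau}\big(G(Y(0))-G(Y^*(0))\big). \tag{8}
$$

Suppose that, for every integer $j\ge1$, the theorem fails with $\delta=j^{-2}$ and $k_1=j$. Then there are a trajectory $Y_j$, whose error $E_j=\|Y_j-Y^*\|$ satisfies $E_j(0)<j^{-2}$, and a time $\tau_j$ such that

$$
jE_j(0)e^{-\epsilon_T\tau_j}<E_j(\tau_j)\le1/j. \tag{9}
$$

Indeed, the left inequality is the failure of (7). If the right one does not hold at that time, continuity gives an earlier time at which $E_j=1/j$. Both hold there, because $jE_j(0)<1/j$.

Put $P_j=Y_j(\tau_j)$ and $Q_j=Y^*(\tau_j)$, and let $L$ be a Lipschitz constant of $G$ on $\mathbb B(Y^*(0),1)$. By (8) and (9), $P_j\ne Q_j$ and

$$
\|G(P_j)-G(Q_j)\|\le LE_j(0)e^{-\epsilon_T\tau_j}\le\frac Lj\,\|P_j-Q_j\| .
$$

Since $\Gamma$ is compact and $\|P_j-Q_j\|\le1/j$, both $P_j$ and $Q_j$ converge along a subsequence to the same point of $\Gamma$. This contradicts Lemma 2(b). ∎

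### C. Proof of Proposition 1

We use Brouwer's invariance of domain: a continuous injective map from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image.

*Local inversion.* There is $m\in(0,1]$ such that, on every closed ball of radius $m$ centered in $\Gamma$, all elements of $\partial G$ are nonsingular and

$$
\|G(P)-G(Q)\|\ge m\|P-Q\|. \tag{10}
$$

Otherwise, take $m=1/j$ and a convergent subsequence of offending centers. This contradicts Lemma 2(b) or, by upper semicontinuity, Lemma 2(a).

For $X\in\Gamma$, the set $G(\mathbb B(X,m))$ is therefore open. Its boundary lies in the image of the sphere, which has distance at least $m^2$ from $G(X)$. Hence

$$
G(\mathbb B(X,m))\supseteq\mathbb B(G(X),m^2). \tag{11}
$$

*Existence.* Let $L$ be a Lipschitz constant of $G$ on the closed $1$-neighborhood of $\Gamma$. Reduce $\delta$ so that $\delta<m$, $k_1\delta<m$, and $L\delta<m^2/2$. By (10) and (11), the equation

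$$
G(Y(\tau))=e^{-\epsilon_T\tau}T(Y_0,s_0)-s(\tau)S \tag{12}
$$

has exactly one solution $Y(\tau)$ in $\mathbb B(Y^*(\tau),m)$. This solution lies in $\mathbb B(Y^*(\tau),m/2)$, and $Y(0)=Y_0$.

Since $Y^*$ is continuous, the values of $Y$ at nearby times lie in a common ball on which (10) holds. The right side of (12) is smooth, so $Y$ is locally Lipschitz. Differentiating (12) by Lemma 1 gives (6) for every choice of $K(\tau)$.

*Uniqueness and optimality.* Any trajectory from $Y_0$ satisfies (8), which is equivalent to (12). By Theorem 1, it stays in $\mathbb B(Y^*(\tau),m)$, so it coincides with $Y$. Finally, (8) and (10) give

$$
L\|Y(\tau)-Y^*(\tau)\|\ge m\|Y_0-Y^*(0)\|e^{-\epsilon_T\tau}.\qquad\blacksquare
$$

The local inversion step also applies with $\Gamma$ replaced by a single regular KKT point. By (2), (10), and (11), that point lies on a local branch of KKT points that is Lipschitz in $s$. If the KKT point is unique and regular for each $s>0$, it therefore depends continuously on $s$. Assumption 2 then holds for all $s_0,s_e>0$, as claimed in Remark 1.

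## References

[1] K. Lin and T. Ohtsuka, "Dynamical system approach for optimal control problems with equilibrium constraints using gap-constraint-based reformulation," arXiv:2412.01326.

[2] J.-S. Pang and D. E. Stewart, "Differential variational inequalities," *Math. Program.*, vol. 113, 2008.

[3] F. H. Branin, "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations," *IBM J. Res. Develop.*, vol. 16, 1972.

[4] T. Ohtsuka, "A continuation/GMRES method for fast computation of nonlinear receding horizon control," *Automatica*, vol. 40, 2004.

[5] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "A second order primal-dual method for nonsmooth convex composite optimization," arXiv:1709.01610.

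[7] J. G. Garrido, P. Pérez-Aros, and E. Vilches, "A Newton-like dynamical system for nonsmooth and nonconvex optimization," arXiv:2412.05952.

[8] A. Ruszczyński, "Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization," arXiv:1912.07580.

[9] D. Davis and D. Drusvyatskiy, "Conservative and semismooth derivatives are equivalent for semialgebraic maps," arXiv:2102.08484.

[10] J. Bolte, T. Le, and E. Pauwels, "Subgradient sampling for nonsmooth nonconvex minimization," arXiv:2202.13744.

[11] J. M. Borwein and W. B. Moors, "A chain rule for essentially smooth Lipschitz functions," *SIAM J. Optim.*, vol. 8, 1998.

[12] F. Facchinei, A. Fischer, and C. Kanzow, "Regularity properties of a semismooth reformulation of variational inequalities," *SIAM J. Optim.*, vol. 8, 1998.

[13] L. Qi and H. Jiang, "Semismooth Karush–Kuhn–Tucker equations and convergence analysis of Newton and quasi-Newton methods for solving these equations," *Math. Oper. Res.*, vol. 22, 1997.

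[14] F. H. Clarke, "On the inverse function theorem," *Pacific J. Math.*, vol. 64, 1976.

[15] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[16] J. Warga, "Fat homeomorphisms and unbounded derivate containers," *J. Math. Anal. Appl.*, vol. 81, 1981.
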